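\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\bE}{\bar{\mathcal E}}
\newcommand{\cF}{\mathcal F}
\newcommand{\Alg}{\mathtt{Alg}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\dia}{\diamond}
\newcommand{\fh}{\widehat f}
\newcommand{\rh}{\widehat r}
\newcommand{\Rh}{\widehat R}
\newcommand{\Wh}{\widehat W}
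\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Doubling the Noise: One Wild Refit Evaluates Any Learning Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wild refitting bounds the excess risk of a predictor by retraining on artificial labels. Its general guarantees require an exact empirical risk minimizer and independent noise, and they contain a pilot error and a radius that depend on the unknown target. We remove all four restrictions, given an upper bound $\sigma$ on the noise level. Our procedure adds Gaussian noise to the fitted values, retrains once, and scores the retrained model on the original labels. It yields a two-sided excess risk bound for every training algorithm, every smooth strongly convex loss, and sub-Gaussian noise with arbitrary dependence. For the squared loss we find a sharp phase transition. One refit suffices if the perturbation is centered at the fitted values and is larger than $2\sigma$. If it is smaller than $2\sigma$, or is centered at the observed labels, then $e^{\sqrt n}$ refits cannot certify a vanishing excess risk even for a perfect predictor. Finally, logarithmically many refits bound the generalization gap of any algorithm under any Lipschitz loss, also under random design when unlabeled covariates are available. Every uniform bound that holds for Gaussian noise is matched, up to constants, by a refitting bound of this kind.
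\end{abstract}

\section{Introduction}
Modern predictors come out of long training pipelines that combine stochastic optimization, early stopping, data augmentation and hyperparameter search. The complexity of the underlying function class says little about their risk. Holding out data is the usual alternative, but it can be badly misleading when the noise is correlated across observations, as it is in images, spatial data and time series.

Wild refitting \citep{wainwright} takes another route: it perturbs the fitted values, runs the training algorithm again, and reads a risk bound from the result. \citet{doubly} extend this idea to general convex losses and asymmetric noise. They ask whether one dataset and black-box access are enough to characterize the risk of a complicated training algorithm.

The existing theory answers this only in part. The algorithm is called as a black box, but the proofs use the optimality conditions of an exact empirical risk minimizer (ERM), which real pipelines do not satisfy. The bounds also involve a pilot error and a localization radius, neither of which is observed. And the proofs symmetrize the noise one coordinate at a time, so they need independence just as hold-out does. We therefore ask:

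\begin{center}
\emph{Can refitting evaluate an algorithm about which nothing is assumed, on data that cannot be split?\\ If so, which perturbations work?}
\end{center}

In this paper, we answer the first question positively and give a sharp answer to the second. The main observation is that the original labels can serve as a test set for the refitted model. That model sees the data only through a noisy copy of the fitted values. Its ability to overfit is therefore limited by the distance from the fit to the target, which is the very quantity we want to bound. Once the added noise is large enough, the resulting inequality can be solved for this distance (Theorems~\ref{thm:transfer} and~\ref{thm:main}).

For the squared loss, ``large enough'' means more than twice the noise level. We prove that both the factor two and the centering at the fitted values are necessary (Theorem~\ref{thm:threshold}). We then iterate the argument over noise scales to treat non-convex losses and random design (Section~\ref{sec:multi}).

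\section{Related Works}
Our results draw on three lines of research: refitting, information-theoretic generalization bounds, and estimation-based approaches to chaining.

\citet{wainwright} introduced wild refitting for least squares. It was extended to Bregman losses by \citet{bregman}, to convex losses by \citet{doubly}, and to small refits and random design, under Fourier decay conditions, by \citet{interleaved}. All of these analyze minimizers of an empirical objective. \citet{nihuo} use Gaussian refitting for kernel ridge regression. Retraining on fitted values plus Gaussian noise is also the parametric bootstrap used for covariance penalties by \citet{efron}. The coupled bootstrap \citep{oliveira} and data fission \citep{leiner} apply to arbitrary algorithms, but they perturb the observed labels and need a known noise model.

Our upper bounds use a change of measure, the basic device of PAC-Bayesian and information-theoretic analysis \citep{catoni,russo}. Priors that depend on the unknown distribution, including Gaussian ones, appear in \citet{catoni} and \citet{rivasplata}. \citet{hsu} bound the risk of a network through a distilled student from a class of known complexity, and \citet{kaariainen} transfers bounds between predictors using unlabeled data. Closest to Section~\ref{sec:multi} is requential coding \citep{qiu}, in which a student generates the reference distribution and the code length is its cumulative divergence from a teacher. The Gaussian version of that identity is due to \citet{verdu}.

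\citet{pathak} and \citet{zadik} express the Gaussian width as the error of least squares integrated over noise levels, and \citet{zadik} deduces the majorizing measure theorem. The preprint \citet{comparison} obtains the sub-Gaussian comparison theorem with explicit constants from the integrated Bayes risk. Theorem~\ref{thm:complete} is a penalized, discrete form of the width identity, and the unlocalized in-expectation content of Theorem~\ref{thm:multi} is dual to these results. What we add there is a localized high-probability bound computed from one run of an arbitrary algorithm at each scale. Earlier combinations of chaining with change of measure include \citet{audibert} and \citet{asadi}.

\paragraph{Paper Structure:} Section~\ref{sec:model} sets up the model and Section~\ref{sec:alg} describes the procedure. Section~\ref{sec:guarantees} states the guarantees and the lower bound. All proofs are in the appendices.

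\paragraph{Notations:} For $u,v\in\RR^n$ we write $\ip uv_n=\ip uv/n$ and $\|u\|_n=\|u\|_2/\sqrt n$. The coordinatewise product is $u\odot v$, and $\bar v=v/\|v\|_2$. We write $[t]_+=\max\{t,0\}$, and $\ell_1'$ for the derivative of $\ell$ in its first argument. All maps are Borel measurable.

\section{Model: Arbitrary Algorithms with Convex Losses}\label{sec:model}
The covariates $x_1,\dots,x_n$ are fixed, except in Corollary~\ref{cor:random}, and we identify a predictor $f$ with the vector $(f(x_i))_{i\le n}\in\RR^n$. The labels form a random vector $y\in\RR^n$. A \emph{training algorithm} is any map $\Alg:\RR^n\to\RR^n$, and $\fh=\Alg(y)$. There is no function class.

\begin{assumption}\label{ass:loss}
For every label $y$, the function $z\mapsto\ell(z,y)$ is $\alpha$-strongly convex and $\beta$-smooth.
\end{assumption}

The target $f^*$ is the population minimizer, characterized by $\EE\,\ell_1'(f_i^*,y_i)=0$ for all $i$. The \emph{noise} is the vector $w$ with entries $w_i=-\ell_1'(f^*_i,y_i)$. For the \emph{squared loss} $\frac12(z-y)^2$ we have $\alpha=\beta=1$ and $w=y-f^*$.

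\begin{assumption}\label{ass:noise}
The noise is $\sigma^2$-sub-Gaussian as a vector: $\EE e^{\ip vw}\le e^{\sigma^2\|v\|_2^2/2}$ for all $v\in\RR^n$.
\end{assumption}

This holds for independent $\sigma^2$-sub-Gaussian coordinates, which is the setting of \citet{doubly}. It also holds for conditionally sub-Gaussian martingale differences, and for Gaussian noise with any covariance $\Sigma\preceq\sigma^2I$. Neither symmetry nor mixing is required.

For a fixed predictor $f$, the training error, empirical excess risk, excess risk and true optimism are
\[
\Rh(f)=\frac1n\sum_{i=1}^n\ell(f_i,y_i),\quad \bE(f)=\Rh(f)-\Rh(f^*),\quad \cE(f)=\EE\,\bE(f),\quad \Opt^*(f)=\ip{w}{f-f^*}_n .
\]
Our goal is to bound the random variable $\cE(\fh)$.

\begin{proposition}\label{prop:basic}
Under Assumption~\ref{ass:loss}, for every $f$, both $\cE(f)$ and $\bE(f)+\Opt^*(f)$ lie between $\frac\alpha2\|f-f^*\|_n^2$ and $\frac\beta2\|f-f^*\|_n^2$.
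\end{proposition}

The next example shows why dependence is an obstacle for existing methods.

\begin{example}\label{ex:proj}
Take the squared loss, and let $\Alg$ be the orthogonal projection $\Pi$ onto a $d$-dimensional subspace containing $f^*$. Let $w\sim N(0,\sigma^2\Pi)$. The excess risk has mean $\sigma^2d/(2n)$, yet the data are identical to noiseless data from the target $f^*+w$. All residuals vanish, so residual-based refitting reports no optimism. Cross-validation also reports no error whenever the retained points determine the fit. In particular, some information about $\sigma$ must be supplied.
\end{example}

\section{Wild Refitting via Doubling the Noise}\label{sec:alg}
The procedure has two steps.

\paragraph{Perturbation Construction:} Before seeing the labels, fix a scale $\rho>0$, a constant $\lambda>0$ and a $\lambda$-Lipschitz \emph{link} $\Psi:\RR\to\RR$, applied coordinatewise. Draw $Z\sim N(0,I_n)$ independently of $(y,\fh)$ and set
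\begin{equation}\label{eq:wild}
y^\dia=\Psi(\fh)+\lambda\rho Z .
\end{equation}
The \emph{identity link} is $\Psi(z)=z$ with $\lambda=1$. Our bounds are valid for every link. To make them small, we choose a link that centers the perturbed derivative at $\fh$, following the idea of \citet{doubly}.

\begin{proposition}\label{prop:link}
Let Assumption~\ref{ass:loss} hold, and suppose that for every $z$ the difference quotients of $y\mapsto-\ell_1'(z,y)$ lie in $[\mu_1,\mu_2]$, where $\mu_1>0$. Put $\lambda=\beta/\mu_1$. Then the equation
\[
\EE\,\ell_1'\big(z,\Psi(z)+\lambda\rho Z_1\big)=0
\]
defines a unique link, and it is $\lambda$-Lipschitz. Given $\fh$, the wild labels are independent and form an instance of our model with target $\fh$ and noise level $\mu_2\lambda\rho$.
\end{proposition}

For the squared loss this is the identity link.

\paragraph{Model Refitting:} Compute $f^\dia=\Alg(y^\dia)$ and evaluate it on the \emph{original} labels. We define the \emph{refitting error} and the \emph{wild optimism} by
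\begin{equation}\label{eq:opt}
r^\dia=\|f^\dia-\fh\|_n,\qquad \Opt^\dia=\Rh(f^\dia)-\Rh(\fh)+\frac\alpha2(r^\dia)^2 .
\end{equation}
Both are observed.

\begin{algorithm}[ht]
\caption{Wild Refitting with Inflated Gaussian Noise}\label{alg:one}
\begin{algorithmic}[1]
\Require Procedure $\Alg$, labels $y$, scale $\rho$, link $\Psi$ with constant $\lambda$.
\State Train $\fh=\Alg(y)$.
\State Draw $Z\sim N(0,I_n)$ and set $y^\dia=\Psi(\fh)+\lambda\rho Z$.
\State Refit $f^\dia=\Alg(y^\dia)$.
\State Output $r^\dia$ and $\Opt^\dia$ from \eqref{eq:opt}.
\end{algorithmic}
\end{algorithm}

\begin{remark}
The upper bounds never use the relation $\fh=\Alg(y)$. The predictor may come from any data-dependent process, including one that cannot be repeated. What matters is that the refit sees the data only through $y^\dia$. Thus it must not be warm-started from $\fh$, and any tuning inside $\Alg$ must be redone on $y^\dia$. Randomized algorithms are covered by conditioning on their seed.
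\end{remark}

\section{Statistical Guarantees}\label{sec:guarantees}
For $\delta\in(0,1)$ we write
\[
\rh=\|\fh-f^*\|_n,\qquad \tau_\delta=\frac{1+\sqrt{2\log(3/\delta)}}{\sqrt n},\qquad \zeta_\delta=\frac{3\sigma^2\tau_\delta^2}{\alpha}.
\]

\subsection{Evaluating the Excess Risk with One Refit}\label{sec:one}
We begin with the inequality on which the method rests.

\begin{theorem}\label{thm:transfer}
Under Assumption~\ref{ass:noise}, for every algorithm, link and scale $\rho>0$, with probability at least $1-\delta$,
\begin{equation}\label{eq:transfer}
|\Opt^*(f^\dia)|\le\sigma\,\|f^\dia-f^*\|_n\Big(\frac{\rh}{\rho}+\tau_\delta\Big).
\end{equation}
\end{theorem}

Without the term $\rh/\rho$, this is the bound for a predictor trained on an independent dataset. So the whole cost of reusing the labels is $\rh/\rho$, however complicated the algorithm is. Since $\rh\le\|f^\dia-f^*\|_n+r^\dia$, the curvature of the loss absorbs this cost as soon as $\rho>2\sigma/\alpha$.

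\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:loss} and~\ref{ass:noise} hold, and let $\kappa=2\sigma/(\alpha\rho)<1$. For every algorithm and link, with probability at least $1-\delta$,
\begin{equation}\label{eq:radius}
\rh\le\frac{r^\dia+2\sigma\tau_\delta/\alpha}{1-\kappa}+\sqrt{\frac{2\,\big[\bE(\fh)+\Rh(f^\dia)-\Rh(\fh)\big]_+}{\alpha(1-\kappa)}} .
\end{equation}
If $\rho=4\sigma/\alpha$, then on the same event
\begin{equation}\label{eq:twosided}
\frac{\alpha}{8\beta}\,\cE(\fh)-\zeta_\delta\ \le\ \bE(\fh)+\Opt^\dia\ \le\ \frac{4\beta}{\alpha}\,\cE(\fh)+8\beta(r^\dia)^2+\zeta_\delta .
\end{equation}
\end{theorem}

The left inequality in \eqref{eq:twosided} reads
\[
\cE(\fh)\le\frac{8\beta}{\alpha}\big(\bE(\fh)+\Opt^\dia+\zeta_\delta\big).
\]
Three terms appear here. The wild optimism is an output of Algorithm~\ref{alg:one}. The deviation term $\zeta_\delta$ has order $\log(1/\delta)/n$. The empirical excess risk $\bE(\fh)$ accounts for underfitting and also appears in earlier wild refitting bounds. It is at most the training error if the loss is nonnegative. It is at most zero whenever the algorithm fits the data at least as well as $f^*$ does, and dropping it then costs at most $\Opt^*(\fh)$, by Proposition~\ref{prop:basic}. There is no pilot error, and $\rho$ is not tuned to an unknown radius.

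The right inequality shows that the bound is tight up to constants and the refitting error. Moreover, the only unobserved part of $\bE(\fh)+\Opt^\dia$ is $\Rh(f^*)$, which is the same for all algorithms. It therefore cancels when algorithms are compared.

\begin{corollary}\label{cor:select}
Under the same assumptions, apply Algorithm~\ref{alg:one} with $\rho=4\sigma/\alpha$ to $N$ arbitrary algorithms. Let $\widehat\jmath$ minimize $\Rh(\fh_j)+\Opt^\dia_j$. With probability at least $1-\delta$,
\[
\cE(\fh_{\widehat\jmath})\le\frac{32\beta^2}{\alpha^2}\min_{j\le N}\Big\{\cE(\fh_j)+2\alpha(r_j^\dia)^2\Big\}+\frac{16\beta}{\alpha}\,\zeta_{\delta/N}.
\]
\end{corollary}

Unlike the selection rule of \citet{baraud}, this needs neither Gaussian noise nor a list of linear spaces that approximate the estimators.

\subsection{Bounding the Refitting Error and Choosing the Scale}\label{sec:scale}
The refitting error inherits whatever accuracy the algorithm has, whether or not the user knows about it.

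\begin{proposition}\label{prop:size}
\begin{itemize}
\item[(i)] Use the link of Proposition~\ref{prop:link}. Suppose that $\fh$ always lies in a set $\cF$, and that $\EE\|\Alg(y)-f^*\|_n^2\le\varrho(s)$ on every instance with target in $\cF$, independent labels and noise level $s$. Then $\EE(r^\dia)^2\le\varrho(\mu_2\lambda\rho)$.
\item[(ii)] Use the identity link. If $\Alg$ is $C$-Lipschitz, then $r^\dia\le(C+1)\rh+\|\Alg(f^*+\rho Z)-f^*\|_n$.
\end{itemize}
\end{proposition}

Part (i) includes algorithms that attain the minimax rate on classes where ERM does not. Part (ii) applies with $C=1$ to least squares with any convex penalty or constraint.

By Example~\ref{ex:proj}, the noise level cannot be learned in general. If the noise has a bounded density, however, the refit itself reveals whether $\rho$ is large enough.

\begin{proposition}\label{prop:unknown}
Take the squared loss and the identity link. Let Assumption~\ref{ass:noise} hold, and let $w$ have a density bounded by $(\nu/(\sqrt{2\pi}\sigma))^n$ for some $\nu\ge1$. Say that $\rho$ \emph{passes} if
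\[
\max\big\{\|y-\fh\|_n,\ \|y-f^\dia\|_n\big\}\le\frac{\rho}{50\nu}.
\]
For every algorithm, a fixed $\rho\le4\sigma$ passes with probability at most $3e^{-n/2}$.
\end{proposition}

For white Gaussian noise of unknown variance, $\nu=1$. One can try $N$ scales fixed in advance and keep any that passes. By a union bound, Theorem~\ref{thm:main} then holds with $\rho/4$ in place of $\sigma$ and $\tau_{\delta/N}$ in place of $\tau_\delta$, with probability at least $1-\delta-3Ne^{-n/2}$. A scale $\rho\ge150\nu\sigma$ passes whenever $\|w\|_n\le2\sigma$ and $\rh+r^\dia\le\sigma$.

\subsection{The Sharp Threshold}\label{sec:threshold}
In this subsection the loss is the squared loss. We compare Algorithm~\ref{alg:one} with all procedures that refit on sign-randomized perturbations, allowing them far more refits and unlimited computation.

\begin{definition}\label{def:eval}
Let $c\in\RR$ and $\rho>0$. A \emph{$(c,\rho)$-evaluator} is a randomized procedure that receives $y$, $\fh$ and $\sigma$, and runs for at most $e^{\sqrt n}$ rounds. In each round it chooses $h\in\RR^n$ with $\|h\|_n\le\rho$, based on everything seen so far. It then receives fresh uniform signs $\varepsilon\in\{\pm1\}^n$ and calls $\Alg$ at finitely many points of its choice of the form
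\[
\fh+c\,(y-\fh)+t\,\varepsilon\odot h,\qquad t\in[-1,1].
\]
At the end it outputs $U\in[0,\infty]$. It is \emph{valid} if
\[
\PP\big(\bE(\fh)\le0\ \text{ and }\ \cE(\fh)>U\big)\le1/4
\]
for every algorithm, every target and every noise satisfying Assumption~\ref{ass:noise}.
\end{definition}

Validity is a weak requirement: it follows from any bound $\cE(\fh)\le C\,\bE(\fh)+U$ with $C\ge0$ that holds with probability $3/4$. The choice $c=0$ covers the perturbation of \citet{wainwright} and Scheme II of \citet{doubly}. The choice $c=1$ covers their Scheme I and the perturbation of the coupled bootstrap.

Call an instance \emph{trivial} if the algorithm always returns $f^*$ and the noise is white Gaussian with variance at most $\sigma^2$. The excess risk of a trivial instance is zero.

\begin{theorem}\label{thm:threshold}
Fix $c\in\RR$ and $\rho,\sigma>0$, and let $n\to\infty$.
\begin{itemize}
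\item[(i)] If $c=0$ and $\rho>2\sigma$, there is a valid $(c,\rho)$-evaluator that makes at most one call and outputs $U=O(\sigma^2/n)$ on every trivial instance, with probability $1-o(1)$.
\item[(ii)] If $c\ne0$ or $\rho<2\sigma$, there is $\gamma_0>0$, independent of $n$, with the following property. For all large $n$, every valid $(c,\rho)$-evaluator outputs $U\ge\gamma_0$ with probability at least $2/3$ on some trivial instance.
\end{itemize}
When $c=0$, part (ii) remains true if validity is required only for white Gaussian noise of variance at most $\sigma^2$ and exact ERM over finite classes containing $f^*$.
\end{theorem}

The best certificate thus drops from constant order to order $1/n$ at $\rho=2\sigma$. In particular, the coefficient of $\rh/\rho$ in \eqref{eq:transfer} cannot be reduced. The theorem also separates the two schemes of \citet{doubly}, which play the same role in their analysis of ERM. With an arbitrary algorithm and dependent noise, any fixed nonzero multiple of the residual can carry enough information to defeat the refit, however large the fixed scale $\rho$ is.

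\subsection{Lipschitz Losses and Random Design}\label{sec:multi}
Without strong convexity, the term $\rh/\rho$ can no longer be absorbed. We instead refit at several scales and let each refit serve as the reference point for the next.

Consider a process $(X_f)_{f\in\RR^n}$ with continuous paths and
\begin{equation}\label{eq:incr}
\EE e^{t(X_f-X_g)}\le\exp\Big(\frac{t^2\sigma^2\|f-g\|_n^2}{2n}\Big)\qquad\text{for all }f,g\in\RR^n,\ t\in\RR.
\end{equation}
One example is $\Opt^*(f)$. Another is the generalization gap $\EE\Rh(f)-\Rh(f)$ for independent labels and any loss that is $\sigma$-Lipschitz in the prediction, convex or not.

Fix $\rho>0$, put $\rho_k=2^{-k}\rho$, and fix algorithms $\Alg_0,\dots,\Alg_{K-1}$, which may all be equal. With independent standard Gaussian vectors $Z_k$, define the \emph{wild complexity} of $f$ by
\[
\Wh(f)=\sum_{k=0}^{K-1}\frac{\|\Alg_k(f+\rho_kZ_k)-f\|_n^2}{\rho_k}+2\rho_K,\qquad W(f)=\EE\,\Wh(f).
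\]
Computing $\Wh(f)$ takes $K$ refits and uses no real labels.

\begin{theorem}\label{thm:multi}
Assume \eqref{eq:incr} and fix $f_0\in\RR^n$. Let $\fh$ be any random predictor, and let the $Z_k$ be independent of $(X,\fh)$. With probability at least $1-\delta$,
\[
X_{\fh}-X_{f_0}\le6\sigma\Big(\Wh(\fh)+\frac{\|\fh-f_0\|_n^2}{2\rho}+\frac{\rho\log(1/\delta)}{n}\Big).
\]
Also with probability at least $1-\delta$, the same inequality with $W$ in place of $\Wh$ holds simultaneously for all predictors $f\in\RR^n$.
\end{theorem}

So the refitting errors of any algorithm form a uniform generalization bound. The converse also holds.

\begin{theorem}\label{thm:complete}
Let $\Gamma:\RR^n\to[0,\infty]$ be lower semicontinuous and not identically infinite. Suppose that for $Z\sim N(0,I_n)$ and every $f$ with $\Gamma(f)<\infty$,
\begin{equation}\label{eq:envelope}
\EE\sup_{g}\Big\{\ip{Z}{g-f}_n-\Gamma(g)-\frac{\|g-f\|_n^2}{4\rho}\Big\}\le0 .
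\end{equation}
Let $\Alg_k(u)$ minimize $\frac12\|u-g\|_n^2+\rho_k\Gamma(g)$ over $g$. Then $W(f)\le4\Gamma(f)+2\rho_K$ for every $f$.
\end{theorem}

Condition \eqref{eq:envelope} says that $\Gamma$ bounds the optimism under Gaussian noise, uniformly and with localization allowed. It does not matter how $\Gamma$ was derived. For example, let $\Gamma$ equal $\EE\sup_{g\in\cF}\ip Zg_n$ on a compact class $\cF$, and let it be infinite elsewhere. Then each $\Alg_k$ is plain least squares over $\cF$, and $W$ recovers the Gaussian complexity of $\cF$ with no logarithmic loss.

\begin{corollary}\label{cor:random}
Let $(x_i,y_i)_{i\le n}$ be i.i.d., and let $\fh$ be any predictor trained on them with $\sup_x|\fh(x)|\le M$. Let $\ell$ take values in $[0,B]$ and be $L$-Lipschitz in the prediction. Draw $n$ further unlabeled covariates $x_i'$ from the same distribution, and list each pair $\{x_i,x_i'\}$ in an independent random order. Compute $\Wh(\fh)$ on these $2n$ covariates with $\rho=M\sqrt{n/\log(3/\delta)}$. Then, with probability at least $1-\delta$,
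\[
\EE_{x,y}\,\ell(\fh(x),y)\le\Rh(\fh)+17L\,\Wh(\fh)+(17LM+3B)\sqrt{\frac{\log(3/\delta)}n}.
\]
\end{corollary}

With $K=\lceil\log_2n\rceil$ refits, the term $2\rho_K$ in $\Wh$ is at most $2M/\sqrt n$.

\section{Discussion}
Wild refitting needs neither empirical risk minimization nor independent noise. It works because the refit sees the data only through a noisy copy of the fitted values. For the squared loss, both parts of this description are necessary: the residuals must be discarded, and the noise must be at least doubled.

The results have limitations. Our perturbation is calibrated to the largest noise level, so it does not adapt to heteroscedasticity as residual-based schemes aim to do. The bound is informative only if the algorithm remains accurate at the inflated noise level, and we have not tested this on large networks. Theorem~\ref{thm:threshold} leaves open the boundary case $c=0$, $\rho=2\sigma$, and does not cover queries outside Definition~\ref{def:eval}. Finally, we do not know whether logarithmically many refits are necessary in Theorem~\ref{thm:multi}.

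\appendix
\section{Useful Mathematical Tools}
Throughout the appendices, $G\sim N(0,I_n)$. We use Hoeffding's lemma, Hoeffding's inequality and the following standard facts; see \citet{blm}.

\begin{lemma}\label{lem:gauss}
\begin{itemize}
\item[(a)] For $F\ge0$ and $d\in\RR^n$, we have $\EE F(G)=\EE\big[F(d+G)\,e^{-\ip dG-\|d\|_2^2/2}\big]$.
\item[(b)] If $F$ is $C$-Lipschitz, then $F(G)-\EE F(G)$ is $C^2$-sub-Gaussian.
\item[(c)] If $\|\theta_j-\theta_k\|_2^2\ge2s^2$ for all distinct $j,k\le N$, then $\EE\max_j\ip G{\theta_j}\ge(1-o(1))\,s\sqrt{2\log N}$ as $N\to\infty$.
\end{itemize}
\end{lemma}
Part (c) is the Sudakov--Fernique comparison with $N$ independent $N(0,s^2)$ variables.

\begin{lemma}\label{lem:norm}
A $\sigma^2$-sub-Gaussian vector $w\in\RR^n$ satisfies $\PP(\|w\|_n>2\sigma)\le e^{-n/2}$. A $\|\cdot\|_n$-ball of radius $r$ has volume at most $(2\pi er^2)^{n/2}$.
\end{lemma}
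\begin{proof}
With $G$ independent of $w$,
\[
\EE e^{3\|w\|_2^2/(8\sigma^2)}=\EE e^{\sqrt{3/4}\,\ip Gw/\sigma}\le\EE e^{3\|G\|_2^2/8}=2^n.
\]
Markov's inequality gives the bound $2^ne^{-3n/2}\le e^{-n/2}$. For the second claim, the density of $N(0,r^2I)$ is at least $(2\pi er^2)^{-n/2}$ on the centered ball.
\end{proof}

\section{Proofs in Sections \ref{sec:model} and \ref{sec:alg}}
\begin{proof}[Proof of Proposition \ref{prop:basic}]
By Assumption~\ref{ass:loss}, the quantity $\ell(f_i,y_i)-\ell(f_i^*,y_i)+w_i(f_i-f_i^*)$ lies between $\frac\alpha2(f_i-f_i^*)^2$ and $\frac\beta2(f_i-f_i^*)^2$. Averaging over $i$ gives the claim for $\bE+\Opt^*$. Taking expectations with $f$ fixed gives the claim for $\cE$, because $\EE w=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:link}]
Let $H(z,p)=\EE\,\ell_1'(z,p+\lambda\rho Z_1)$. Its difference quotients in $p$ lie in $[-\mu_2,-\mu_1]$, so it has a unique zero $p=\Psi(z)$. It is $\beta$-Lipschitz in $z$, so
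\[
\mu_1|\Psi(z)-\Psi(z')|\le|H(z,\Psi(z'))|=|H(z,\Psi(z'))-H(z',\Psi(z'))|\le\beta|z-z'|.
\]
Given $\fh$, the variables $\ell_1'(\fh_i,y_i^\dia)$ are independent and centered, and each is a $\mu_2\lambda\rho$-Lipschitz function of $Z_i$. Lemma~\ref{lem:gauss}(b) gives the noise level.
\end{proof}

\section{Proofs in Section \ref{sec:guarantees}}\label{app:main}
\subsection{Proofs in Subsection \ref{sec:one}}
\begin{proof}[Proof of Theorem \ref{thm:transfer}]
Put
\[
d=\frac{\Psi(\fh)-\Psi(f^*)}{\lambda\rho},\qquad m=\|d\|_2\le\frac{\sqrt n\,\rh}{\rho},\qquad z=\sqrt{2\log(3/\delta)}.
\]
For $v\in\RR^n$, let $\theta(v)$ be the unit vector in the direction of $\Alg(\Psi(f^*)+\lambda\rho v)-f^*$, or a fixed unit vector if this difference vanishes. The map $\theta$ is deterministic. Define $T(v)=|\ip{w}{\theta(v)}|/\sigma$. Since $y^\dia=\Psi(f^*)+\lambda\rho(d+Z)$, we have
\[
|\Opt^*(f^\dia)|=\frac{\sigma\|f^\dia-f^*\|_n}{\sqrt n}\,T(d+Z).
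\]
It therefore suffices to prove that $\PP\big(T(d+Z)>m+z+1\big)\le3e^{-z^2/2}$.

Let $\varphi(x)=e^{x^2/2+zx}\,\mathbf 1\{x>0\}$, and consider the event
\[
\mathcal B=\big\{T(d+Z)>m+z+1,\ \ \ip dZ\le zm\big\}.
\]
On $\mathcal B$ we have $\varphi(T(d+Z)-z-1)\ge e^{m^2/2+zm}\ge e^{m^2/2+\ip dZ}$. Apply Lemma~\ref{lem:gauss}(a) conditionally on $(y,\fh)$, which fixes $d$ and the function $T$. This gives
\[
\PP(\mathcal B)\le\EE\Big[\varphi\big(T(d+Z)-z-1\big)\,e^{-\ip dZ-m^2/2}\Big]=\EE\,\varphi\big(T(Z)-z-1\big).
\]
The unit vector $\theta(Z)$ is independent of $w$. Hence $\PP(T(Z)>x)\le2e^{-x^2/2}$ for $x\ge0$, by Assumption~\ref{ass:noise}. Integrating this tail bound, and counting the jump of $\varphi$ at zero,
\begin{align*}
\PP(\mathcal B)&\le2e^{-(z+1)^2/2}+\int_0^\infty(x+z)\,e^{x^2/2+zx}\cdot2e^{-(x+z+1)^2/2}\,dx\\
&=2(2+z)\,e^{-(z+1)^2/2}\le4e^{-1/2}e^{-z^2/2}.
\end{align*}
The last step uses $(2+z)e^{-z}\le2$. Finally, $\PP(\ip dZ>zm)\le\frac12e^{-z^2/2}$, and $4e^{-1/2}+\frac12<3$.
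\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Work on the event \eqref{eq:transfer}. Write $a=\|f^\dia-f^*\|_n$ and $b=r^\dia$. The triangle inequality gives $\rh\le a+b\le\rh+2b$. By Proposition~\ref{prop:basic},
\[
\frac\alpha2a^2\le\bE(f^\dia)+\frac\sigma\rho\,a(a+b)+\sigma\tau_\delta a .
\]
Equivalently, $(1-\kappa)a^2\le(\kappa b+2\sigma\tau_\delta/\alpha)\,a+2\bE(f^\dia)/\alpha$. Therefore
\[
a\le\frac{\kappa b+2\sigma\tau_\delta/\alpha}{1-\kappa}+\sqrt{\frac{2[\bE(f^\dia)]_+}{\alpha(1-\kappa)}}.
\]
Adding $b$ gives \eqref{eq:radius}, since $\bE(f^\dia)=\bE(\fh)+\Rh(f^\dia)-\Rh(\fh)$.

Now let $\rho=4\sigma/\alpha$. From \eqref{eq:transfer} and $\sigma\tau_\delta a\le\alpha a^2/12+\zeta_\delta$ we get
\[
|\Opt^*(f^\dia)|\le\alpha\Big(\frac{a^2}3+\frac{ab}4\Big)+\zeta_\delta.
\]
Note that $\bE(\fh)+\Opt^\dia=\bE(f^\dia)+\alpha b^2/2$. Proposition~\ref{prop:basic} and $\alpha\le\beta$ then give
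\[
\alpha\Big(\frac{a^2}6-\frac{ab}4+\frac{b^2}2\Big)-\zeta_\delta\le\bE(\fh)+\Opt^\dia\le\beta\Big(\frac{5a^2}6+\frac{ab}4+\frac{b^2}2\Big)+\zeta_\delta .
\]
The left bracket exceeds $(a+b)^2/16$ by $(5a^2-18ab+21b^2)/48\ge0$. It is thus at least $\rh^2/16\ge\cE(\fh)/(8\beta)$. The right bracket is at most $(a+b)^2\le2\rh^2+8b^2\le4\cE(\fh)/\alpha+8b^2$. This proves \eqref{eq:twosided}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:select}]
By a union bound, \eqref{eq:twosided} holds for all $j$ with $\zeta_{\delta/N}$. The index $\widehat\jmath$ minimizes its middle term. Combine the left inequality for $\widehat\jmath$ with the right inequality for each $j$.
\end{proof}

\subsection{Proofs in Subsection \ref{sec:scale}}
\begin{proof}[Proof of Proposition \ref{prop:size}]
For (i), condition on $\fh$ and apply the assumed guarantee to the instance in Proposition~\ref{prop:link}. For (ii), use
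\[
r^\dia\le\|\Alg(\fh+\rho Z)-\Alg(f^*+\rho Z)\|_n+\|\Alg(f^*+\rho Z)-f^*\|_n+\rh.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:unknown}]
Let $\rho\le4\sigma$ and $r=\rho/(50\nu)$. By Lemma~\ref{lem:norm}, we have $\|w\|_n\le2\sigma$ and $\|Z\|_n\le2$ outside an event of probability $2e^{-n/2}$. If both bounds hold and $\rho$ passes, then $\|y^\dia-f^*\|_n\le2\rho+r+2\sigma\le11\sigma$.

Given $(y,\fh)$, the density of $y^\dia$ is at most $(2\pi\rho^2)^{-n/2}$. By Fubini's theorem and Lemma~\ref{lem:norm},
\begin{align*}
\PP\big(\|y^\dia-f^*\|_n\le11\sigma,\ \|y-f^\dia\|_n\le r\big)
&\le(2\pi\rho^2)^{-n/2}\int_{\|u-f^*\|_n\le11\sigma}\PP\big(\|y-\Alg(u)\|_n\le r\big)\,du\\
&\le\Big(\frac{11\sqrt e\,\sigma}{\rho}\Big)^n\Big(\frac{\sqrt e\,\nu r}{\sigma}\Big)^n=\Big(\frac{11e}{50}\Big)^n\le e^{-n/2}.\qedhere
\end{align*}
\end{proof}

\subsection{Proofs in Subsection \ref{sec:threshold}}
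The lower bound rests on an algorithm that overfits and yet reproduces its own output under perturbation. The following lemma is proved in Appendix~\ref{app:gadget}.

\begin{lemma}\label{lem:gadget}
Let $c\in\RR$ and $R>0$, with $c\ne0$ or $R<2$. There is $\gamma>0$ such that, for all large $n$, there exist a $1$-sub-Gaussian vector $\omega\in\RR^n$ and a map $A:\RR^n\to\{u:\|u\|_n\le1\}$ with the following properties. Put $\Delta=A(\omega)$ and $v=\omega-\Delta$. Then $v\ne0$ almost surely, and with probability $1-o(1)$ over $\omega$:
\begin{itemize}
\item[(a)] $\|\Delta\|_n^2\ge\gamma$ and $\|v\|_n\le\|\omega\|_n\le1+n^{-1/4}$;
\item[(b)] with probability at least $1-e^{-\gamma n}$ over an independent $G$,
\[
A(\Delta+cv+a\bar v+bG)=\Delta\qquad\text{for all }|a|\le n^{2/5},\ |b|\le R.
\]
\end{itemize}
If $c=0$, then $\omega$ is standard Gaussian and $A$ is a nearest-point map onto a finite set containing $0$.
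\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
For (i), fix $\rho'\in(2\sigma,\rho)$ and set $h_i=\rho'|G_i|$, so that $\varepsilon\odot h\sim N(0,\rho'^2I)$. If $\|h\|_n>\rho$, which has probability $o(1)$, output $\infty$. Otherwise compute $f^\dia=\Alg(\fh+\varepsilon\odot h)$ and, with $\kappa=2\sigma/\rho'$, output
\[
U=\frac12\left(\frac{r^\dia+2\sigma\tau_{1/4}}{1-\kappa}+\sqrt{\frac{2[\Rh(f^\dia)-\Rh(\fh)]_+}{1-\kappa}}\right)^2.
\]
This evaluator is valid by \eqref{eq:radius}. On a trivial instance $f^\dia=\fh$, so $U=2\sigma^2\tau_{1/4}^2/(1-\kappa)^2$.

For (ii), we hide the algorithm of Lemma~\ref{lem:gadget} behind a random shift, rotation and scaling, and show that the result looks like a trivial instance.

\emph{Step 1: a random hard instance.} Choose $0<s_1<s_2<\sigma$ and $R>\rho/s_1$, with $R<2$ if $c=0$. This is possible because $\rho<2\sigma$ in that case. Take $\omega,A,\gamma$ from Lemma~\ref{lem:gadget}. Independently draw $f^*\sim N(0,n^2\sigma^2I)$, a uniform orthogonal matrix $O$, and $s$ with $\log s$ uniform on $[\log s_1,\log s_2]$. Set
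\[
y=f^*+sO\omega,\qquad \Alg(u)=f^*+sO\,A\big(O^\top(u-f^*)/s\big).
\]
Given $(f^*,O,s)$, this instance satisfies Assumption~\ref{ass:noise}. If $c=0$, its noise is white Gaussian and its algorithm is ERM over a finite class containing $f^*$. The fit is $\fh=f^*+sO\Delta$, and the residual is $V=y-\fh=sOv$.

Put $\gamma_0=s_1^2\gamma/2$. By (a), with probability $1-o(1)$ we have $\bE(\fh)\le0$ and $\cE(\fh)\ge\gamma_0$. Validity therefore implies
\begin{equation}\label{eq:Ubig}
\PP(U\ge\gamma_0)\ge3/4-o(1).
\end{equation}
Given $(O,s,\omega)$, the law of $\fh$ is $N(sO\Delta,n^2\sigma^2I)$. Since $\|sO\Delta\|_2\le\sigma\sqrt n$, this law is within $n^{-1/2}$ of $N(0,n^2\sigma^2I)$ in total variation. The instance and the data are functions of $(\fh,O,s,\omega)$. So we may keep \eqref{eq:Ubig} and assume from now on that $\fh$ is independent of $(O,s,\omega)$.

\emph{Step 2: every refit returns $\fh$.} Simulate the evaluator with the same randomness, but answer every call with $\fh$. The simulated run, and its output $U_0$, depend only on $(\fh,V)$ and on the evaluator's randomness, in which we include the signs.

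The vector $\bar V$ is uniform on the sphere, so $\|\bar V\|_\infty\le3\sqrt{\log n/n}$ with probability $1-o(1)$. Condition on values of $(\fh,s,\omega,V)$ for which this bound, (a) and (b) hold. Let $\xi=\varepsilon\odot h$ be the perturbation in one round of the simulated run. The signs are fresh and $\|h\|_2^2\le n\rho^2$, so Hoeffding's inequality gives
\[
\PP\big(|\ip\xi{\bar V}|>\rho n^{1/3}\big)\le2\exp\Big(-\frac{n^{2/3}}{18\log n}\Big).
\]
Now condition also on the evaluator's randomness. Then $\xi$ is fixed, while $O$ is uniform among the orthogonal matrices with $O\bar v=\bar V$. Let $\xi^\perp$ be the part of $\xi$ orthogonal to $V$, and let $G^\perp$ be the part of $G$ orthogonal to $v$. The vector $O^\top\xi^\perp$ has the law of $\|\xi^\perp\|_2\,G^\perp/\|G^\perp\|_2$. Hence $O^\top\xi/s$ has the law of $a\bar v+bG$, where
\[
b=\frac{\|\xi^\perp\|_2}{s\|G^\perp\|_2},\qquad a=\frac{\ip\xi{\bar V}}s-b\,\ip G{\bar v}.
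\]
Since $R>\rho/s_1$, Lemma~\ref{lem:gauss}(b) shows that $b\le R$ except with probability $e^{-\Omega(n)}$. Also $|\ip G{\bar v}|\le n^{1/3}$ except with probability $2e^{-n^{2/3}/2}$. Outside these three exceptional events, $|a|\le2Rn^{1/3}\le n^{2/5}$ for large $n$.

By property (b), except with probability $\exp(-\Omega(n^{2/3}/\log n))$ we thus have, for all $t\in[-1,1]$,
\[
\Alg(\fh+cV+t\xi)=f^*+sO\,A\big(\Delta+cv+tO^\top\xi/s\big)=\fh.
\]
A union bound over $e^{\sqrt n}$ rounds shows that, with probability $1-o(1)$, every simulated answer is the true answer. In that case the real and simulated runs coincide, by induction on the calls. Consequently $\PP(U_0\ge\gamma_0)\ge3/4-o(1)$.

\emph{Step 3: the residual looks like white noise.} Let $S=\|V\|_n=s\|v\|_n$, and let $G'$ be an independent standard Gaussian vector. Both $V$ and $SG'$ are rotation invariant and independent of $\fh$. Their total variation distance therefore equals that between
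\[
\log s+\log\|v\|_n\qquad\text{and}\qquad\log s+\log\|v\|_n+\log\|G'\|_n .
\]
Since $\log s$ is uniform and independent of $(v,G')$, this distance is at most
\[
\EE\min\Big\{1,\frac{|\log\|G'\|_n|}{\log(s_2/s_1)}\Big\}=o(1).
\]
By (a) and $s_2<\sigma$, we also have $S\le\sigma$ with probability $1-o(1)$. So $\PP(U_0\ge\gamma_0)\ge3/4-o(1)$ remains true when $V$ is replaced by $\min\{S,\sigma\}G'$.

After this replacement, and conditionally on $(\fh,S)$, the simulated run is a real run on a trivial instance with target $\fh$. For large $n$, some value of $(\fh,S)$ therefore gives an output of at least $\gamma_0$ with probability at least $2/3$.
\end{proof}

\subsection{Proofs in Subsection \ref{sec:multi}}
\begin{proof}[Proof of Theorem \ref{thm:multi}]
Put $Y_f=nX_f/\sigma$, so that $\EE e^{t(Y_f-Y_g)}\le e^{t^2\|f-g\|_2^2/2}$. For $k\ge K$, let $\Alg_k$ be the identity. Given inputs $u_0,u_1,\dots$, put $g_{-1}=f_0$ and $g_k=\Alg_k(u_k)$, and define
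\[
\xi_k=\frac{Y_{g_k}-Y_{g_{k-1}}}{\rho_k}-\frac{\|g_k-g_{k-1}\|_2^2}{2\rho_k^2}.
\]
Let $Q$ be the law under which $u_k$, given the earlier inputs, is $N(g_{k-1},\rho_k^2I)$. This law involves neither $X$ nor $\fh$. Define
\[
V_k=\EE_Q\,e^{\xi_k},\qquad V=\sum_{k\ge0}2^{-k-1}V_k .
\]
These are functions of $X$ alone, and $\EE V\le1$ by Fubini's theorem.

Fix a realization of $X$ and a vector $f$. Let $u_k=f+\rho_kZ_k$, and write $\EE_Z$ for expectation over the $Z_k$. Put
\[
d_k=\|g_k-f\|_2,\qquad v_j=\frac{d_{j-1}}{\rho_j},\qquad M_j=\frac{\ip{Z_j}{f-g_{j-1}}}{\rho_j}.
\]
The log-density of the law of $(u_0,\dots,u_k)$ with respect to $Q$ is $D_k=\sum_{j\le k}(v_j^2/2+M_j)$. Hence $\EE_Z\,e^{\xi_k-D_k}=V_k$.

Fix $N\ge K$, put $\Lambda_j=\sum_{k=j}^N\rho_k\le2\rho_j\le2\rho$, and define
\[
F_N=\sum_{k=0}^N\rho_k(\xi_k-D_k),\qquad H_N=\sum_{j=0}^N\Lambda_j\Big(M_j-\frac{v_j^2}4\Big).
\]
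Since $\rho_k/(2\rho)=2^{-k-1}$, convexity of the exponential gives $\EE_Z\,e^{F_N/(2\rho)}\le V+2^{-N-1}$. Given the past, $M_j$ is $N(0,v_j^2)$. As $\Lambda_j\le2\rho$, successive conditioning gives $\EE_Z\,e^{H_N/(4\rho)}\le1$. H\"older's inequality with exponents $3$ and $3/2$ now yields
\[
\EE_Z\,e^{(F_N+H_N)/(6\rho)}\le(V+2^{-N-1})^{1/3}.
\]
In $F_N+H_N$, the increments of $Y$ telescope and the terms $M_j$ cancel. Using $\|g_k-g_{k-1}\|_2^2\le2d_k^2+2d_{k-1}^2$, we obtain
\begin{align*}
F_N+H_N&=Y_{g_N}-Y_{f_0}-\sum_{k=0}^N\Big(\frac{\|g_k-g_{k-1}\|_2^2}{2\rho_k}+\frac34\Lambda_kv_k^2\Big)\\
&\ge Y_{g_N}-Y_{f_0}-\sum_{k=0}^N\frac{d_k^2+\frac52d_{k-1}^2}{\rho_k}
\ \ge\ Y_{g_N}-Y_{f_0}-6\sum_{k\ge0}\frac{d_k^2}{\rho_k}-\frac{3d_{-1}^2}{\rho}.
\end{align*}
Let $N\to\infty$. Then $g_N\to f$ almost surely, so continuity and Fatou's lemma let us replace $Y_{g_N}$ by $Y_f$. The tail $\sum_{k\ge K}d_k^2/\rho_k$ is independent of $Z_0,\dots,Z_{K-1}$ and has mean $2n\rho_K$. Jensen's inequality lets us replace it by this mean. We conclude that, for every $f$,
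\begin{equation}\label{eq:exp}
\EE_Z\exp\left\{\frac n\rho\Big(\frac{X_f-X_{f_0}}{6\sigma}-\Wh(f)-\frac{\|f-f_0\|_n^2}{2\rho}\Big)\right\}\le V^{1/3}.
\end{equation}
For the first claim, put $f=\fh$, take expectations, use $\EE V^{1/3}\le1$, and apply Markov's inequality. For the second, apply Jensen's inequality in \eqref{eq:exp} and work on the event $\{V^{1/3}\le1/\delta\}$, which does not depend on $f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:complete}]
Let $\Gamma(f)<\infty$. Using the same vector $Z$ at every scale does not change $W(f)$. With $\rho_{-1}=2\rho$, define for $k\ge-1$
\[
\Phi_k=\sup_g\Big\{\ip Z{g-f}_n-\Gamma(g)-\frac{\|g-f\|_n^2}{2\rho_k}\Big\}.
\]
For $0\le k<K$, expanding the square shows that $g_k=\Alg_k(f+\rho_kZ)$ attains $\Phi_k$. Inserting $g_k$ into the definition of $\Phi_{k-1}$ gives
\[
\Phi_{k-1}-\Phi_k\ge\frac{\|g_k-f\|_n^2}{4\rho_k}.
\]
Sum over $0\le k<K$ and take expectations. The claim follows because $\Phi_{K-1}\ge-\Gamma(f)$, and $\EE\Phi_{-1}\le0$ by \eqref{eq:envelope}.
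\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:random}]
We use the ghost-sample argument in the form of \citet{steinke}. For the analysis only, give each $x_i'$ an independent label from its conditional distribution. Write the $i$th pair, in its random order, as $(\tilde x_{i,0},\tilde y_{i,0}),(\tilde x_{i,1},\tilde y_{i,1})$. Let $\eta_i=1$ if the training point comes first, and $\eta_i=-1$ otherwise.

Condition on the ordered pairs. The $\eta_i$ are then independent uniform signs, and the $\Alg_k$ are fixed maps on $\RR^{2n}$. For $v\in\RR^{2n}$ put
\[
X_v=\frac1n\sum_{i=1}^n\eta_i\big[\ell(v_{i,1},\tilde y_{i,1})-\ell(v_{i,0},\tilde y_{i,0})\big].
\]
Hoeffding's lemma gives $\EE e^{t(X_v-X_{v'})}\le\exp(t^2L^2\|v-v'\|_2^2/n^2)$. This is \eqref{eq:incr} in dimension $2n$ with $\sigma=\sqrt8L$.

Write $\epsilon=\sqrt{\log(3/\delta)/n}$. Each of the following holds with probability at least $1-\delta/3$:
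\begin{itemize}
\item $X_{\fh}-X_0\le6\sqrt8L\,(\Wh(\fh)+M\epsilon)$, by Theorem~\ref{thm:multi} with $f_0=0$.
\item $X_0\le\sqrt2B\epsilon$, by Hoeffding's inequality.
\item The risk of $\fh$ exceeds its average loss on the ghost sample by at most $B\epsilon/\sqrt2$, by Hoeffding's inequality applied conditionally on $\fh$ alone.
\end{itemize}
Since $X_{\fh}$ is the ghost average minus $\Rh(\fh)$, adding the three bounds proves the claim.
\end{proof}

\section{Proofs in Appendix \ref{app:main}}\label{app:gadget}
\begin{proof}[Proof of Lemma \ref{lem:gadget}]
\emph{Case 1: $c=0$ and $R<2$.} We use a codebook whose words are close enough to the origin to be selected by pure noise, but far enough apart to be decoded at noise level $R$.

Fix $q\in(R,2)$. Then fix $\epsilon\in(0,1/2)$ so small that
\[
\sqrt{1-2\epsilon}>q/2\qquad\text{and}\qquad q(1-2\epsilon)>R(1+2\epsilon).
\]
Let $N=\lfloor e^{\epsilon^2n/2}\rfloor$. There exist unit vectors $\theta_1,\dots,\theta_N$ with $|\ip{\theta_j}{\theta_k}|\le2\epsilon$ for $j\ne k$. Indeed, normalized random sign vectors fail this with probability at most $N^2e^{-2\epsilon^2n}<1$. Put $\mu=q\epsilon\sqrt n\le\sqrt n$. Let $A$ be a nearest-point map onto $\{0,\mu\theta_1,\dots,\mu\theta_N\}$, and let $\omega\sim N(0,I)$.

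By Lemma~\ref{lem:gauss}(b) and (c), with probability $1-o(1)$,
\[
\max_j\ip\omega{\theta_j}\ge(1-o(1))\sqrt{1-2\epsilon}\;\epsilon\sqrt n>\mu/2.
\]
Then $\Delta=\mu\theta_J$ for some $J$, and $\|\Delta\|_n=q\epsilon$. We have $\|v\|_n\le\|\omega\|_n$ because $0$ is a candidate, and $v\neq0$ almost surely. The bound on $\|\omega\|_n$ follows from Lemma~\ref{lem:gauss}(b). This proves (a).

Except with probability $2e^{-\epsilon^3n}+2e^{-\epsilon^4n/2}$ over $G$,
\[
\max_j|\ip G{\theta_j}|\le(1+\epsilon)\epsilon\sqrt n\qquad\text{and}\qquad|\ip G{\theta_J}|\le\epsilon^2\sqrt n.
\]
On this event, let $u=\mu\theta_J+a\bar v+bG$ with $|a|\le n^{2/5}$ and $|b|\le R$. For large $n$ and all $j\ne J$,
\begin{align*}
\ip u{\theta_J-\theta_j}&\ge\epsilon\sqrt n\,\big[q(1-2\epsilon)-R(1+2\epsilon)\big]-2n^{2/5}>0,\\
\ip u{\theta_J}-\mu/2&\ge\epsilon\sqrt n\,(q/2-R\epsilon)-n^{2/5}>0.
\end{align*}
So $\mu\theta_J$ is the unique nearest point to $u$. This proves (b) for small enough $\gamma$.

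\emph{Case 2: $c\ne0$.} Here the algorithm memorizes a few coordinates of the noise. The same information is stored redundantly in the support of the remaining coordinates.

Fix $\epsilon\in(0,1)$ with $c^2>2|c|R\epsilon+R^2\epsilon$. Put $k=\lfloor\epsilon^2n/400\rfloor$ and $m=\lfloor n/3\rfloor$. By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of $\{0,1\}^m$. For large $n$ we have $2^k\le e^{m/8}$, so greedy selection gives $2^k$ binary words at mutual distance at least $m/4$. Index them by $j\in\{\pm1\}^k$.

Reserve $m$ disjoint pairs of coordinates outside the first $k$. Let $S_j$ contain one coordinate from each pair, chosen according to word $j$. Draw $J$ uniformly from $\{\pm1\}^k$. Let $\omega$ equal $J$ on the first $k$ coordinates, have independent uniform signs on $S_J$, and vanish elsewhere. For $t\in\RR^n$,
\[
\EE\big[e^{\ip t\omega}\mid J\big]\le\exp\Big(\sum_{i\le k}t_iJ_i+\frac12\sum_{i>k}t_i^2\Big).
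\]
Averaging over $J$ shows that $\omega$ is $1$-sub-Gaussian.

Define $A(u)=(j,0,\dots,0)$, where $j$ maximizes $\sum_{i\in S_j}u_i^2$ and ties are broken in a fixed order. Then $\Delta=(J,0,\dots,0)$, and $v$ consists of the signs on $S_J$. Property (a) follows.

For (b), write $u=\Delta+c'v+bG$, where $c'=c+a/\sqrt m$ tends to $c$ uniformly over $|a|\le n^{2/5}$. For $j\ne J$, the sets $S_J\setminus S_j$ and $S_j\setminus S_J$ have a common size $d\ge m/4$. Put
\[
P_j=\sum_{i\in S_J\setminus S_j}v_iG_i,\qquad Q_j=\sum_{i\in S_J\setminus S_j}G_i^2-\sum_{i\in S_j\setminus S_J}G_i^2 .
\]
Then
\begin{equation}\label{eq:energy}
\sum_{i\in S_J}u_i^2-\sum_{i\in S_j}u_i^2=d\,c'^2+2c'bP_j+b^2Q_j.
\end{equation}
Here $P_j\sim N(0,d)$, and $\EE e^{tQ_j}=(1-4t^2)^{-d/2}\le e^{4dt^2}$ for $|t|\le1/8$. By Chernoff's bound, with $t=\pm\epsilon/8$ for $Q_j$, both $|P_j|$ and $|Q_j|$ are at most $\epsilon d$ except with probability $4e^{-\epsilon^2d/16}$. The union over $j$ has probability at most $4\cdot2^ke^{-\epsilon^2m/64}=e^{-\Omega(n)}$.

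Outside this event, the right side of \eqref{eq:energy} is at least $d\,(c'^2-2|c'|R\epsilon-R^2\epsilon)$. This is positive for large $n$, for all $j\ne J$ and all admissible $a$ and $b$. Hence $A(u)=\Delta$, which proves (b) for small enough $\gamma$.
\end{proof}
\end{document}
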